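# A Short Proof of Sample Efficiency for POMDPs with Linear Function Approximations

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning in a partially observable Markov decision process (POMDP) can require exponentially many episodes. Cai, Yang and Wang (2022a) proved that $\tilde O(1/\varepsilon^2)$ episodes suffice to find an $\varepsilon$-optimal policy in undercomplete POMDPs with linear function approximations, even with infinitely many states and observations. In this paper, we derive their theorem from three short lemmas, for the same algorithm and under the same assumptions. The proof uses no value functions and no backward Bellman operators, and its only concentration tool is the scalar Azuma–Hoeffding inequality. It also removes the lower-order term of the original bound and permits a smaller confidence set.

## 1 Introduction

An agent that cannot see the state of its environment has to act on its whole history of observations. The number of histories grows exponentially with the horizon, so efficient learning requires structure. Cai, Yang and Wang (2022a), henceforth CYW, assume that the relevant distributions are mixtures of finitely many known densities, and that the distribution of an observation determines that of the state. Their algorithm fits models to triples of consecutive observations and plans optimistically among the models that fit.

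The analysis must show that a good fit on short windows under past policies leads to good predictions of whole episodes under the next policy. CYW do so by dynamic programming. They compare two backward Bellman operators, define value functions from one of them, and represent these functions through the latent state in order to bound them. With the statistical part, the argument takes eleven auxiliary results and about fifteen pages.

In this paper, we give a short proof based on three observations.

1. **Errors can be propagated forward.** The operator that the algorithm fits is non-expansive in a suitable seminorm. One triangle inequality per step then bounds the error in the law of the trajectory. This removes both backward operators, the value functions, and the results about them (Lemmas 3.1, 4.3, E.1, E.3 and Corollary 3.2 of CYW). The one-step error that remains depends on neither the policy nor the reward.
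2. **The kernel estimator is a sample mean.** It averages bounded, unbiased, finite-dimensional vectors, so no martingale inequality in a Hilbert space is needed.
3. **The visitation counts can start at one.** A single telescoping sum then covers all iterations, without a separate burn-in phase.

### 1.1 Related Work

The closest work is CYW. The model, the algorithm and the theorem are theirs. We also keep three elements of their analysis: optimism, the use of the previous observation to detect errors at the previous state, and the counting of visits to each basis density. Their conference version (Cai et al., 2022b) writes the loss in an adversarial form and also argues through value functions. Both versions extend the tabular method of Jin et al. (2020).

Our forward argument belongs to the literature on observable operators (Jaeger, 2000). Measuring errors after inverting the emission, so that stochastic matrices act as contractions, goes back to Hsu et al. (2012) for hidden Markov models. Related bounds on products of operators appear in Jin et al. (2020), Liu et al. (2022) and Wang et al. (2022). The union bound over signs is a standard device (Weissman et al., 2003). Our telescoping sum is the scalar elliptical potential lemma (Abbasi-Yadkori et al., 2011), which Xie et al. (2022) also apply one coordinate at a time. Our contribution is to show that these elementary tools give the whole theorem of CYW.

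More general guarantees under partial observability have since been obtained by Uehara et al. (2022), Zhan et al. (2022) and Chen et al. (2022). They concern other algorithms and depend on the size or covering number of a hypothesis class. They therefore do not imply the theorem considered here, which has no such dependence.

### 1.2 Notation

We write $[n]=\{1,\dots,n\}$, and use $\mathrm{span}$ and $\mathrm{conh}$ for the linear span and the convex hull. Densities are taken with respect to fixed $\sigma$-finite measures, and all kernels and policies are measurable. Operator norms are from $L^1$ to $L^1$. Markov kernels, including marginalization, have norm at most one.

An operator acts on a function of several variables through the *last* variable, unless we say otherwise. By Fubini's theorem, this does not increase its norm. Bounded operators acting on different variables commute, because they commute on product functions, whose span is dense.

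## 2 Preliminaries

### 2.1 Reinforcement Learning for POMDPs

Let $\mathcal S$, $\mathcal O$ and $\mathcal A$ be the state, observation and action spaces, with $|\mathcal A|=A<\infty$. In a model $\theta\in\Theta$, an episode starts from $s_1\sim\mu$. At step $h\in[H]$, the agent sees $o_h\sim\mathcal E^\theta_h(\cdot\mid s_h)$ and plays $a_h=\pi(\tau_h)$, where $\tau_h=(o_1,\dots,o_h)$. It earns $r(o_h,a_h)\in[0,1]$, and the state moves to $s_{h+1}\sim\mathcal T^\theta_h(\cdot\mid s_h,a_h)$. A last observation $o_{H+1}\sim\mathcal E^\theta_{H+1}(\cdot\mid s_{H+1})$ carries no reward.

Let $J(\theta,\pi)$ be the expected total reward and $\Pi$ the set of deterministic policies. The true model is $\theta^*\in\Theta$, abbreviated to $*$ in superscripts, and $\pi^*$ maximizes $J(\theta^*,\cdot)$. We write $\mathbb E_\pi$ for expectation in the true model. As in CYW, $\mu,\mathcal T_1,\mathcal E_1,\mathcal E_2$ are known and thus common to all models. There is then nothing to learn when $H=1$, so let $H\ge2$.

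A *mixing policy* draws a member of $\Pi$ before the episode and follows it. An action is *forced* if it is played whatever the history is.

### 2.2 Linear Function Approximations

We restate the two structural assumptions of CYW.

**Assumption 2.1** (Linear Function Approximations). There are known probability densities $\psi_1,\dots,\psi_{d_s}$ on $\mathcal S$ and $\phi_1,\dots,\phi_{d_o}$ on $\mathcal O^3$ such that the following hold for every model and mixing policy.

- (i) The densities $\mu$ and $\mathcal T^\theta_h(\cdot\mid s,a)$ lie in $\mathrm{conh}(\psi)$, for all $h\in[H-1]$, $s$ and $a$.
- (ii) For $h\in[H]$ and any forced $a_h$, the conditional density of $s_h$ given $o_{h+1}$ lies in $\mathrm{conh}(\psi)$.
- (iii) For $h\in[H-1]$ and any forced $a_h,a_{h+1}$, the density of $(o_h,o_{h+1},o_{h+2})$ lies in $\mathrm{conh}(\phi)$.

Define the emission operator by $(\mathbb O^\theta_hg)(o)=\int\mathcal E^\theta_h(o\mid s)g(s)\,ds$.

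**Assumption 2.2** (Undercompleteness). For each $(h,\theta)\in[H]\times\Theta$, a known integral operator $\mathbb Z^\theta_h:L^1(\mathcal O)\to L^1(\mathcal S)$ of norm at most $\gamma$ satisfies
$$\mathbb Z^\theta_h\mathbb O^\theta_hg=g\qquad\text{for all }g\in\mathrm{span}(\psi).\tag{2.1}$$

Taking $g=\psi_1$ shows that $\gamma\ge1$.

## 3 Algorithm

This section recalls the algorithm of CYW. We describe the operator it fits, the estimator, and the exploration scheme in turn.

### 3.1 The Forward Operator

Let $x$ stand for a list of observations made before step $h$. Define
$$(\mathbb M^\theta_{h,a}g)(x,o,s')=\int g(x,s)\,\mathcal E^\theta_h(o\mid s)\,\mathcal T^\theta_h(s'\mid s,a)\,ds,\qquad \mathbb F^\theta_{h,a}=\mathbb O^\theta_{h+1}\mathbb M^\theta_{h,a}\mathbb Z^\theta_h .$$
Expanding the product gives the forward operator in equations (3.5) and (3.8) of CYW. When $x=\tau_{h-1}$, we may also take $a=\pi(x,o)$, and we then write $\mathbb M^\theta_{h,\pi}$ and $\mathbb F^\theta_{h,\pi}$. In both cases $\mathbb M$ is a Markov kernel, so $\mathbb F$ has norm at most $\gamma$.

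Let $g$ be the density of $(x,s_h)$ in model $\theta$, where $2\le h\le H$. Each $g(x,\cdot)$ is an integral of transition densities and so lies in $\mathrm{span}(\psi)$. By (2.1), $\mathbb F^\theta_{h,a}\mathbb O^\theta_hg=\mathbb O^\theta_{h+1}\mathbb M^\theta_{h,a}g$. In words, in model $\theta$ with $a_h=a$,
$$\mathbb F^\theta_{h,a}\ \text{ maps the density of }(x,o_h)\text{ to the density of }(x,o_h,o_{h+1}).\tag{3.1}$$
The same holds with $\pi$ in place of $a$.

### 3.2 Operator Estimation

From now on, $(h,a,a')$ ranges over $\{2,\dots,H\}\times\mathcal A^2$. In the true model, follow $\pi$ for $h-2$ actions and then force $a_{h-1}=a$ and $a_h=a'$. Let $P^\pi_{h,a,a'}$ be the resulting density of $(o_{h-1},o_h,o_{h+1})$, and let $P^\pi_{h,a}$ be that of $(o_{h-1},o_h)$. By (3.1),
$$\mathbb F^*_{h,a'}P^\pi_{h,a}=P^\pi_{h,a,a'}.\tag{3.2}$$

Let $\mathcal K$ be a kernel on $\mathcal O^3$ with reproducing kernel Hilbert space $\mathcal H$, and put $\mathcal Kp=\int\mathcal K(y,\cdot)p(y)\,dy$. Given a dataset $\mathcal D_{h,a,a'}=(y_1,\dots,y_k)$ of triples, the estimator is
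$$\hat P^k_{h,a,a'}=\operatorname*{argmin}_{p\in\mathrm{span}(\phi)}\Big\|\mathcal Kp-\frac1k\sum_{j=1}^k\mathcal K(y_j,\cdot)\Big\|_{\mathcal H}.\tag{3.3}$$
The estimate $\hat P^k_{h,a}$ is obtained by integrating the last variable out of $\hat P^k_{h,a,b}$ for an action $b$, whose choice does not affect the analysis. The empirical loss is
$$L_k(\theta)=\max_{h,a,a'}\big\|\mathbb F^\theta_{h,a'}\hat P^k_{h,a}-\hat P^k_{h,a,a'}\big\|_1 .$$

### 3.3 Optimistic Explorations

**Algorithm 1** (CYW). The inputs are $K$ and $\beta$. Start with empty datasets and any $\pi_0\in\Pi$. For $k=1,\dots,K$:

1. For each $(h,a,a')$, use a fresh episode to draw a triple from $P^{\pi_{k-1}}_{h,a,a'}$, and append it to $\mathcal D_{h,a,a'}$.
2. Set $\Theta_k=\{\theta\in\Theta:L_k(\theta)\le\beta/\sqrt k\}$.
3. Let $(\theta_k,\pi_k)$ maximize $J$ over $\Theta_k\times\Pi$.

As in CYW, an exact oracle performs the maximization. For definiteness, set $\pi_k=\pi_0$ if $\Theta_k$ is empty. We write $\bar\pi_k$ for the uniform mixture of $\pi_0,\dots,\pi_{k-1}$.

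## 4 Theoretical Results

Section 4.1 states the theorem, and Section 4.2 states the three lemmas behind it.

### 4.1 Sample Efficiency

The last assumption of CYW concerns the Gram matrix
$$G_{ij}=\langle\mathcal K\phi_i,\mathcal K\phi_j\rangle_{\mathcal H}=\iint\mathcal K(y,y')\phi_i(y)\phi_j(y')\,dy\,dy'.$$

**Assumption 4.1.** The kernel is continuous and positive definite with $|\mathcal K|\le1$, and the least eigenvalue of $G$ exceeds some $\alpha>0$.

In particular, $\alpha<G_{11}\le1$.

**Theorem 4.2.** Suppose that Assumptions 2.1, 2.2 and 4.1 hold. Let $\delta\in(0,1)$, $\iota=\log(2HKA^2/\delta)$, and
$$\beta\ge(\gamma+1)\,d_o\sqrt{2\iota/\alpha}.\tag{4.1}$$
Then, with probability at least $1-\delta$, Algorithm 1 satisfies
$$\frac1K\sum_{k=1}^K\big(J(\theta^*,\pi^*)-J(\theta^*,\pi_k)\big)\le\frac{3\,d_s\gamma^2\beta H^2A^2\log(K+1)}{\sqrt K}.\tag{4.2}$$

This implies Theorem 4.2 of CYW. Their condition is $\beta\ge(\gamma+1)\alpha^{-1}\sqrt{8d_o^3\iota}$, a threshold larger than ours by the factor $2\sqrt{d_o/\alpha}$. Their bound has $4$ in place of $3$ and an additional term $2d_s\gamma H^2/K$. We quote their theorem as it is proved in their Appendices C and D.2. Its displayed statement, in the version we follow, omits the factor $\beta$ from the bound and the $K$ from $\iota$. Appendix C below explains why neither omission is tenable.

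With equality in (4.1), a policy drawn uniformly from $\pi_1,\dots,\pi_K$ is $\varepsilon$-optimal on average after $\tilde O\big(d_s^2d_o^2\gamma^6H^5A^6/(\alpha\varepsilon^2)\big)$ episodes. This saves a factor of order $d_o/\alpha$ over CYW.

### 4.2 Proof Sketch

Write $\mathbb D^\theta_{h,a}=\mathbb F^\theta_{h,a}-\mathbb F^*_{h,a}$, and likewise with $\pi$ in place of $a$. Let $W_{h,a}(s,\cdot)$ be the true density of $o_h$ given $s_{h-1}=s$ and $a_{h-1}=a$. The *one-step error* of $\theta$ at $s$ is
$$e^\theta_h(s)=\sum_{a,a'}\big\|\mathbb D^\theta_{h,a'}W_{h,a}(s,\cdot)\big\|_1\in[0,2\gamma A^2],\tag{4.3}$$
where the upper bound holds because each $\mathbb F$ has norm at most $\gamma$. The *population loss* is
$$\ell(\theta,\pi)=\max_{h,a,a'}\big\|\mathbb F^\theta_{h,a'}P^\pi_{h,a}-P^\pi_{h,a,a'}\big\|_1=\max_{h,a,a'}\big\|\mathbb D^\theta_{h,a'}P^\pi_{h,a}\big\|_1,\tag{4.4}$$
where the two forms agree by (3.2).

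The first lemma says that one-step errors add up and do not compound.

**Lemma 4.3** (Propagation). For all $\theta\in\Theta$ and $\pi\in\Pi$,
$$|J(\theta,\pi)-J(\theta^*,\pi)|\le\frac{\gamma H}2\sum_{h=2}^H\mathbb E_\pi\big[e^\theta_h(s_{h-1})\big].$$

The second says that the population loss detects these errors.

**Lemma 4.4** (Detection). For all $\theta\in\Theta$, $h\in\{2,\dots,H\}$ and mixing policies $\pi$,
$$\mathbb E_\pi\big[e^\theta_h(s_{h-1})\big]\le\gamma A^2\,\ell(\theta,\pi).$$

Both lemmas are deterministic, so they apply to models and policies chosen from the data. The third lemma is the only statistical step.

**Lemma 4.5** (Concentration). Under (4.1), with probability at least $1-\delta$,
$$|L_k(\theta)-\ell(\theta,\bar\pi_k)|\le\beta/\sqrt k\qquad\text{for all }k\in[K]\text{ and }\theta\in\Theta .$$

By optimism and Lemma 4.3, the suboptimality of $\pi_k$ is controlled by the error of $\theta_k$ under $\pi_k$. By Lemmas 4.4 and 4.5, the error of $\theta_k$ under $\bar\pi_k$ is of order $\beta/\sqrt k$. Appendix A links the two by a telescoping sum, and Appendix B proves the lemmas.

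## A Proof of Theorem 4.2

*Proof.* Work on the event of Lemma 4.5. Since $\ell(\theta^*,\cdot)=0$, we have $\theta^*\in\Theta_k$, and hence $J(\theta^*,\pi^*)\le J(\theta_k,\pi_k)$. Since $\theta_k\in\Theta_k$, we have $\ell(\theta_k,\bar\pi_k)\le2\beta/\sqrt k$.

Fix $h$. By Assumption 2.1(i), the true density of $s_{h-1}$ under $\pi_j$ is $\sum_ic_{j,i}\psi_i$ for some probability vector $c_j$. Put
$$n_{k,i}=1+\sum_{j=0}^{k-1}c_{j,i},\qquad b_{k,i}=\int e^{\theta_k}_h(s)\,\psi_i(s)\,ds .$$
All these numbers are nonnegative. Using (4.3), Lemma 4.4 and $\beta\ge1$, we get
$$n_{k,i}b_{k,i}\le b_{k,i}+k\,\mathbb E_{\bar\pi_k}\big[e^{\theta_k}_h(s_{h-1})\big]\le2\gamma A^2+2\gamma A^2\beta\sqrt k\le C,$$
where $C=4\gamma A^2\beta\sqrt K$. Since $t\le\log_2(1+t)$ on $[0,1]$,
$$\sum_{k=1}^K\mathbb E_{\pi_k}\big[e^{\theta_k}_h(s_{h-1})\big]=\sum_{i,k}c_{k,i}b_{k,i}\le C\sum_{i,k}\frac{c_{k,i}}{n_{k,i}}\le C\sum_{i,k}\log_2\frac{n_{k+1,i}}{n_{k,i}}\le Cd_s\log_2(K+1).$$
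The last step telescopes and uses $n_{K+1,i}\le n_{1,i}+K\le(K+1)n_{1,i}$. By Lemma 4.3,
$$\sum_{k=1}^K\big(J(\theta_k,\pi_k)-J(\theta^*,\pi_k)\big)\le\frac{\gamma H^2}{2}\,Cd_s\log_2(K+1)=2d_s\gamma^2\beta H^2A^2\sqrt K\log_2(K+1).$$
Dividing by $K$ and using $2/\log2<3$ gives (4.2). $\square$

## B Proofs for Section 4.2

### B.1 Proof of Lemma 4.3

*Proof.* Let $\mathbb Z^\theta_{H+1}$ be the identity, whose norm is $1\le\gamma$. For $2\le h\le H$ and $f\in L^1(\mathcal O^h)$,
$$\|\mathbb Z^\theta_{h+1}\mathbb F^\theta_{h,\pi}f\|_1=\|\mathbb Z^\theta_{h+1}\mathbb O^\theta_{h+1}\mathbb M^\theta_{h,\pi}\mathbb Z^\theta_hf\|_1\le\|\mathbb M^\theta_{h,\pi}\mathbb Z^\theta_hf\|_1\le\|\mathbb Z^\theta_hf\|_1.\tag{B.1}$$
For $h<H$, the first inequality is an equality by (2.1). Indeed, as a function of $s'$, any output of $\mathbb M^\theta_{h,\pi}$ is an integral of transition densities and so lies in $\mathrm{span}(\psi)$. For $h=H$, it holds because $\mathbb O^\theta_{H+1}$ is a Markov kernel.

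Let $p^\theta_h$ be the density of $\tau_h$ under $(\theta,\pi)$, and put $u_h=\|\mathbb Z^\theta_h(p^\theta_h-p^*_h)\|_1$. All models share $\mu,\mathcal T_1,\mathcal E_1,\mathcal E_2$, so $u_2=0$. Applying (3.1) to both models gives
$$p^\theta_{h+1}-p^*_{h+1}=\mathbb F^\theta_{h,\pi}(p^\theta_h-p^*_h)+\mathbb D^\theta_{h,\pi}p^*_h .$$
Apply $\mathbb Z^\theta_{h+1}$ and use (B.1) to obtain
$$u_{h+1}\le u_h+\gamma\,\|\mathbb D^\theta_{h,\pi}p^*_h\|_1.\tag{B.2}$$

Let $q$ be the true density of $(\tau_{h-1},s_{h-1})$ under $\pi$, so that $p^*_h(x,\cdot)=\int q(x,s)\,W_{h,\pi(x)}(s,\cdot)\,ds$. At each point, $\mathbb D^\theta_{h,\pi}p^*_h$ equals $\mathbb D^\theta_{h,a'}p^*_h$ for some action $a'$. The triangle inequality therefore gives
$$\|\mathbb D^\theta_{h,\pi}p^*_h\|_1\le\iint q(x,s)\sum_{a'}\big\|\mathbb D^\theta_{h,a'}W_{h,\pi(x)}(s,\cdot)\big\|_1\,ds\,dx\le\mathbb E_\pi\big[e^\theta_h(s_{h-1})\big].$$
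Summing (B.2) over $h$ yields
$$\|p^\theta_{H+1}-p^*_{H+1}\|_1=u_{H+1}\le\gamma\sum_{h=2}^H\mathbb E_\pi\big[e^\theta_h(s_{h-1})\big].$$
Under $\pi$, the total reward minus $H/2$ is a function of $\tau_{H+1}$ with absolute value at most $H/2$. Integrating it against $p^\theta_{H+1}-p^*_{H+1}$ proves the lemma. $\square$

### B.2 Proof of Lemma 4.4

*Proof.* Let $\nu$ be the true density of $s_{h-1}$ under $\pi$, and force $a_{h-1}=a$. Then $(s_{h-1},o_h)$ has density $m_a(s,o)=\nu(s)W_{h,a}(s,o)$. In this proof, $\mathbb O^*_{h-1}$ and $\mathbb Z^*_{h-1}$ act on the *first* variable.

Because the action is forced, $o_{h-1}$ and $o_h$ are independent given $s_{h-1}$, so $P^\pi_{h,a}=\mathbb O^*_{h-1}m_a$. By Assumption 2.1(ii), $m_a(\cdot,o)\in\mathrm{span}(\psi)$ for almost every $o$. Hence (2.1) gives $m_a=\mathbb Z^*_{h-1}P^\pi_{h,a}$. Operators on different variables commute, so
$$\mathbb E_\pi\big[e^\theta_h(s_{h-1})\big]=\sum_{a,a'}\|\mathbb D^\theta_{h,a'}m_a\|_1=\sum_{a,a'}\big\|\mathbb Z^*_{h-1}\mathbb D^\theta_{h,a'}P^\pi_{h,a}\big\|_1\le\gamma A^2\,\ell(\theta,\pi).\qquad\square$$

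### B.3 Proof of Lemma 4.5

We use the Azuma–Hoeffding inequality in the following form (Cesa-Bianchi and Lugosi, 2006, Appendix A). If real random variables $X_j\in[-B,B]$ are adapted to a filtration $(\mathcal F_j)$, then for every $t>0$,
$$\Pr\Big(\frac1k\sum_{j=1}^k\big(X_j-\mathbb E[X_j\mid\mathcal F_{j-1}]\big)>t\Big)\le\exp\Big(-\frac{kt^2}{2B^2}\Big).$$

*Proof.* Project $\mathcal K(y,\cdot)$ orthogonally onto the span of $\mathcal K\phi_1,\dots,\mathcal K\phi_{d_o}$. The coefficient vector of the projection is $w(y)=G^{-1}\big((\mathcal K\phi_i)(y)\big)_{i\in[d_o]}$. It has two properties.

- *It is bounded.* A projection does not increase the norm, so $\alpha\|w(y)\|_2^2\le w(y)^\top Gw(y)\le\mathcal K(y,y)\le1$. Hence $\|w(y)\|_1\le\sqrt{d_o/\alpha}$.
- *It is unbiased.* If $y$ has density $\phi^\top c$, then $\mathbb E\,w(y)=G^{-1}Gc=c$.

Fix $(k,h,a,a')$. Projection is linear, so (3.3) equals $\phi^\top\frac1k\sum_jw(y_j)$. Let $\mathcal F_j$ record the first $j$ iterations. Given $\mathcal F_{j-1}$, the triple $y_j$ has density $P^{\pi_{j-1}}_{h,a,a'}$, which lies in $\mathrm{conh}(\phi)$ by Assumption 2.1(iii). Unbiasedness gives
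$$\hat P^k_{h,a,a'}-P^{\bar\pi_k}_{h,a,a'}=\phi^\top\xi,\qquad\xi=\frac1k\sum_{j=1}^k\big(w(y_j)-\mathbb E[w(y_j)\mid\mathcal F_{j-1}]\big).$$
The $\phi_i$ are densities, so $\|\phi^\top\xi\|_1\le\|\xi\|_1=\max_{\sigma\in\{\pm1\}^{d_o}}\sigma^\top\xi$.

Let $t_k=\beta/((\gamma+1)\sqrt k)$. By Azuma–Hoeffding with $B=\sqrt{d_o/\alpha}$ and by (4.1), each event $\{\sigma^\top\xi>t_k\}$ has probability at most $\exp(-d_o\iota)$. The union over $(\sigma,k,h,a,a')$ thus has probability at most
$$HKA^2\,2^{d_o}\exp(-d_o\iota)=HKA^2\Big(\frac{\delta}{HKA^2}\Big)^{d_o}\le\delta .$$
Outside this union, every $\hat P^k_{h,a,a'}$ is within $t_k$ of $P^{\bar\pi_k}_{h,a,a'}$ in $L^1$. By marginalization, every $\hat P^k_{h,a}$ is within $t_k$ of $P^{\bar\pi_k}_{h,a}$. Each $\mathbb F^\theta_{h,a'}$ has norm at most $\gamma$, so for all $\theta$,
$$|L_k(\theta)-\ell(\theta,\bar\pi_k)|\le(\gamma+1)t_k=\beta/\sqrt k.\qquad\square$$

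## C Remarks on the Original Statement

These remarks explain our reading of CYW and are not used in the proof. Both examples use indicator bases and $\mathcal K(y,y')=\mathbf 1\{y=y'\}$, so that (3.3) is the empirical distribution. Both have $\gamma=1$.

**The bound must depend on $\beta$.** Take $H=3$, binary states and actions, $o_h=s_h$, $r(o,a)=o$ and $s_1=s_2=s_4=0$. In the true model, $s_3=1$ with probability $(1-a_2)/2$. In the only other model, $s_3=a_2$. Since $L_k\le2$, any $\beta\ge2\sqrt K$ keeps both models in every $\Theta_k$. The algorithm then always chooses $a_2=1$, and its average suboptimality is $1/2$ for every $K$.

**The level $\beta$ must grow with $K$.** Take $H=2$ and a single model with one state, one action and fair coin flips as observations. Then $L_k(\theta^*)$ is at least the distance between $1/2$ and the empirical frequency of heads in $o_3$. By the law of the iterated logarithm, $\sqrt k\,L_k(\theta^*)$ is almost surely unbounded. For fixed $\beta$, some $\Theta_k$ is therefore almost surely empty, and the planning step of CYW is undefined.

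**The matrix $G$.** CYW write its entries as $\mathbb E\,\mathcal K(X_i,X_j)$ with $X_i\sim\phi_i$. We take the two arguments to be independent also when $i=j$. This gives the Gram matrix that their Section 5 and Lemma E.4 invert.

**The projected estimator.** Section 5 of CYW also allows a Euclidean projection of the estimated coefficients onto the simplex. The $\ell^1$ error of the coefficients is then at most $\sqrt{d_o}\,\|\xi\|_2\le\sqrt{d_o}\,\|\xi\|_1$. Their threshold for $\beta$ exceeds (4.1) by more than the factor $\sqrt{d_o}$, so (4.2) holds for this variant under their condition.
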